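\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\dP}{\mathbb P}
\newcommand{\dQ}{\mathbb Q}
\newcommand{\1}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\DE}{DE}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}

\title{A cavity method for efficient algorithms and the Kesten--Stigum bound\\ in the non-uniform hypergraph stochastic block model}
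\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what efficient algorithms can achieve in the sparse non-uniform hypergraph stochastic block model (HSBM). Fernandez, Stephan and Zhu showed that two communities can be weakly recovered in polynomial time once the signal-to-noise ratios of the layers sum to more than one. Below this Kesten--Stigum (KS) bound, exhaustive search often succeeds, and little is known about general efficient algorithms.

We prove, with no complexity assumption, that the cavity method applies to them. For any number of communities and arbitrary layers, every polynomial-size estimator is dominated by another one whose output is distributed as a fixed point of density evolution. Below the KS bound we run belief propagation backwards, and show that any advantage beyond the trivial order $n^{-1/2}$ can be amplified to weak recovery. As a consequence, detection and weak recovery have exactly the same computational threshold.

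These results turn a coarse hardness assumption into a sharp threshold. If noisy sparse parities are exponentially hard to learn, the summed KS bound is the exact computational threshold on an open set of parameters of the standard two-community model, where exhaustive search succeeds on both sides of the bound.
\end{abstract}

\section{Introduction}

Sparse block models are a main testing ground for the gap between statistical and computational limits. The cavity method of statistical physics makes two predictions about them \cite{DKMZ}. First, the accuracy that can be reached is described by the fixed points of a distributional recursion called density evolution. Second, efficient algorithms can leave the trivial fixed point exactly when it is unstable, which happens above the Kesten--Stigum (KS) bound. Algorithms that work above this bound are known for graphs \cite{BLM}, for uniform hypergraphs \cite{SZ} and for general factor models \cite{LMR}.

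In the non-uniform hypergraph stochastic block model (HSBM), one observes several layers, with hyperedges of different sizes, on the same hidden partition. For two balanced communities, Chodrow, Eikmeier and Haddock \cite{CEH} conjectured that the threshold is given by the sum of the signal-to-noise ratios of the layers. Fernandez, Stephan and Zhu \cite{FSZ} proved the positive half of this conjecture. The negative half cannot hold for all algorithms, because exhaustive search beats the KS bound when hyperedges are large \cite{GPa}. It has to be read as a statement about computation:

\begin{center}
\textit{Below the KS bound, can an efficient algorithm combine the layers to learn anything,\\ and if it can, how much?}
\end{center}

An unconditional negative answer would imply $\mathsf P\ne\mathsf{NP}$. Conditional answers meet a different obstacle. Standard hardness assumptions are insensitive to constant factors, while the KS bound is an exact constant and concerns arbitrarily small correlations.

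In this work we prove the first prediction for the class of all polynomial-size algorithms, and use it to get around this obstacle. Below the KS bound, if an efficient algorithm learns a little, then another one reaches a nontrivial fixed point. To prove a sharp lower bound it is therefore enough to rule out accurate recovery, and a lossy reduction can do that.

\subsection{Our contribution}

\begin{enumerate}
\item In every non-uniform HSBM, the output of any efficient estimator is dominated by that of an efficient estimator which follows a fixed point of density evolution (Theorem~\ref{thm:fixed}). The new estimator uses a bounded number of revealed labels, which may be guessed.

\item Below the KS bound, either weak recovery is efficiently possible with inverse-polynomial probability, or no efficient predictor has advantage more than $O(n^{-1/2})$ (Theorem~\ref{thm:back}). Belief propagation shrinks small correlations in this regime. We amplify them by going in the opposite direction, from a predictor for a vertex to a better predictor for its neighbors.

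\item We give a reduction from recovery to detection that preserves the threshold (Theorem~\ref{thm:equiv}). A test with vanishing type I error and non-vanishing power yields weak recovery, after an arbitrarily small increase of the signal.

\item Assuming that noisy sparse parities are exponentially hard, we prove the negative half of the conjecture of \cite{CEH} for efficient algorithms, on an open set of parameters where it fails for exhaustive search (Theorem~\ref{thm:hard}). There the algorithm of \cite{FSZ} has the best possible threshold.
\end{enumerate}

The first three results are unconditional. They allow any number of communities and layers whose signal matrices do not commute. To our knowledge they are new even for a single graph layer. The fourth is conditional and covers only part of the parameter space; see Section~\ref{sec:discuss}.

\subsection{Related work}

\paragraph{The cavity method}
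For the Bayes posterior, fixed-point equations were derived by Montanari \cite{Mon} and by Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a \cite{CKPZ}. Both reveal a few random labels to remove correlations, and we borrow this device. We replace the posterior by an efficient predictor that slightly larger circuits cannot improve. Such predictors come from the regularity lemma of Trevisan, Tulsiani and Vadhan \cite{TTV} and from multicalibration \cite{HKRR}. Our observation is that revealed labels also let an algorithm resample a vertex, so that the whole cavity step can be carried out efficiently.

\paragraph{Detection vs.\ estimation}
Mossel, Sly and Sohn \cite{MSS} proved that, with unlimited computation, detection implies weak recovery except at the critical point, and gave conditions for the converse. Their proof truncates the likelihood ratio using posterior overlaps, and it gives no efficient reduction. Theorem~\ref{thm:equiv} is the computational counterpart of their result. The direction from recovery to detection, by holding out edges, is used in \cite{DHSS,Li}. The direction from detection to recovery is known for planted clique \cite{HS24} and for random local functions \cite{App}, and correlation amplification for the latter appears in \cite{BQ}. The reductions of \cite{App,BQ} multiply the number of constraints, so they do not preserve a threshold.

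\paragraph{Lower bounds}
Information-theoretic tightness of the KS bound for uniform hypergraphs is studied in \cite{GPo,GPa,Gu}. Evidence for computational tightness comes mostly from low-degree polynomials \cite{HS17,SW}, or from the low-degree conjecture applied to the block model itself \cite{DHSS,Li}. The reduction of Brennan and Bresler \cite{BB} reaches the KS bound up to logarithmic factors in a dense model with a small community.

\paragraph*{Organization of the paper}
Section~\ref{sec:prelim} defines the model, density evolution and our notion of algorithm. Section~\ref{sec:main} states the results. Sections~\ref{sec:fixed}--\ref{sec:hard} prove Theorems~\ref{thm:fixed}--\ref{thm:hard} in order. Two auxiliary lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model parameters and assumptions}

Let $\Delta$ be the simplex of probability vectors on $[r]$. We identify each label with the corresponding corner of $\Delta$. A \emph{model} $\cM$ consists of a prior $\pi\in\Delta$ with positive entries and of $K$ layers. Layer $k$ has a hyperedge size $q_k\ge2$, a degree $d_k>0$ and a symmetric tensor $\psi_k:[r]^{q_k}\to[0,\infty)$, which we extend multilinearly to $\Delta^{q_k}$. All of these are independent of $n$.

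\begin{definition}[Non-uniform HSBM]
The labels $\sigma(v)$, $v\in[n]$, are i.i.d.\ with law $\pi$. Given $\sigma$, each tuple $e\in[n]^{q_k}$ appears in layer $k$ of $G$ an independent $\Poi(\nu_k\psi_k(\sigma(e)))$ number of times, where $\nu_k=d_k/(q_kn^{q_k-1})$. We write $\dP$ for this law. The null law $\dQ$ has the same degrees and $\psi_k\equiv1$.
\end{definition}

\begin{assumption}[Constant average degree]\label{ass:deg}
For all $k$ and $i$, we have $\psi_k(i,\pi,\dots,\pi)=1$.
\end{assumption}

This assumption is in force throughout. Let $\phi=(\phi_1,\dots,\phi_{r-1})$ be an orthonormal basis of the centered functions in $L^2(\pi)$. Define symmetric matrices $T_k$ by
\[
\psi_k(i,j,\pi,\dots,\pi)=1+\phi(i)^\top T_k\,\phi(j).
\]
The \emph{KS parameter} $\rho=\rho(\cM)$ is the spectral radius of the map
\begin{equation}\label{eq:KS}
\mathcal T:M\mapsto\sum_k(q_k-1)d_k\,T_kMT_k .
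\end{equation}
For $r=2$ it equals $\sum_k(q_k-1)d_kT_k^2$, the summed signal-to-noise ratio of \cite{CEH,FSZ}.

For $t>0$, let $\cM_t$ be the model with degrees $td_k$ and tensors $1+t(\psi_k-1)$. Then $\rho(\cM_t)=t^3\rho(\cM)$. For $t_1<t$, an instance of $\cM_t$ becomes one of $\cM_{t_1}$ if we keep each hyperedge with probability $(t_1/t)^2$ and add null hyperedges.

\begin{remark}\label{rem:model}
The probability tensors of \cite{FSZ} are $d_k\psi_k$, and that paper uses simple hypergraphs with fixed community sizes. Given $\sigma$, deleting degenerate hyperedges and merging repeated ones turns $G$ into their model, up to $o(1)$ in total variation. Community sizes within $O(1)$ of $n\pi$ have probability $n^{-O(1)}$. So hardness of recovery with inverse-polynomial probability in our model implies hardness in theirs.
\end{remark}

\subsection{Density evolution}

A \emph{star} consists of a root and an independent $\Poi(d_k)$ number of layer-$k$ hyperedges through it, for each $k$. Number its non-root slots $1,\dots,m$, and let $k_j$ be the layer of slot $j$. For $\eta_1,\dots,\eta_m\in\Delta$, set
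\[
W_i(\eta_1,\dots,\eta_m)=\prod_e\psi_{k(e)}\bigl(i,(\eta_j)_{j\in e}\bigr),\qquad Z=\sum_i\pi_iW_i,\qquad \mathrm{BP}=(\pi_iW_i/Z)_{i\in[r]},
\]
with $\mathrm{BP}=\pi$ if $Z=0$. For a probability measure $\mu$ on $\Delta$, define a measure $\DE\mu$ by
\[
\DE\mu(\varphi)=\E[Z\,\varphi(\mathrm{BP})],\qquad \eta_1,\eta_2,\dots\text{ i.i.d.\ with law }\mu .
\]
For continuous $\varphi$, this is weakly continuous in $\mu$. A \emph{fixed point} is a measure $\mu$ with mean $\pi$ and $\DE\mu=\mu$. The \emph{trivial} fixed point is $\delta_\pi$.

A measure $\mu$ with mean $\pi$ defines a joint law $\bar\mu(i,d\eta)=\eta(i)\mu(d\eta)$ of a label and its posterior. If each non-root vertex of a labeled star is observed through this channel, the posterior of the root has law $\DE\mu$.

\subsection{Efficient predictors}

An algorithm is \emph{efficient} if it is a sequence of randomized circuits of size $n^{O(1)}$. This includes all polynomial-time algorithms. Real numbers are stored with $n$ bits, and Poisson variables are truncated at a polynomial level. We ignore the resulting errors, which are $n^{-\omega(1)}$.

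\begin{definition}[Predictor]
A \emph{seed} is a pair $(w,\sigma(w))$, where $w$ is an independent uniform vertex. A \emph{predictor} $f$ tosses coins, which determine a number $N$. It then receives $G$, $N$ seeds and a query vertex $v$, and returns $f(v)$. It has \emph{budget} $L$ if $\E2^N\le2^L$.
\end{definition}

Unless stated otherwise the query is uniform, and $\|f\|^2=\E|f(v)|^2$. When $f$ is evaluated several times, it keeps the same coins and seeds. Budgets add under independent use. If $L=O(\log n)$, the labels of the seeds can be enumerated in polynomial time, or guessed with inverse-polynomial probability.

For a partition $y:[n]\to[b]$ with $b$ constant, let
\[
\disc(y)=\max_{a\in[b]}\Bigl|\frac1n\sum_{v:\,y(v)=a}(\sigma(v)-\pi)\Bigr| .
\]
\emph{Weak recovery} means computing, without seeds, a partition with $\disc(y)\ge\delta$ for a constant $\delta>0$.

\section{Main results}\label{sec:main}

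\subsection{Efficient algorithms follow density evolution}

\begin{theorem}[Fixed points]\label{thm:fixed}
Fix a model and $\eps>0$. Let $y$ be an efficient predictor with values in $[b]$ and budget $L=O(\log n)$. There is an efficient $\Delta$-valued predictor $\eta$ with budget $O(L+1)$ such that, for large $n$, the following hold with probability at least $1-\eps$.
\begin{enumerate}[(a)]
\item (Fixed point) The empirical law of $(\sigma(v),\eta(v))_{v\in[n]}$ is within Wasserstein distance $\eps$ of $\bar\mu$, for some fixed point $\mu$.
\item (Domination) For every $a\in[b]$, we have $\bigl|\frac1n\sum_{v:\,y(v)=a}(\sigma(v)-\eta(v))\bigr|\le\eps$.
\end{enumerate}
\end{theorem}

The fixed point may depend on the instance. Part (b) says that $\eta$ accounts for everything $y$ knows about the labels. In particular,
\begin{equation}\label{eq:dom}
\int|\eta-\pi|\,d\mu\ge\disc(y)-2\eps .
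\end{equation}
So whenever weak recovery is efficiently possible, a nontrivial fixed point can be reached efficiently, in the same model and from the same instance. This holds however small $\disc(y)$ is compared with the nearest such fixed point.

\subsection{Amplification below the KS bound}

Call a model \emph{hard} if every efficient algorithm achieves weak recovery with probability $n^{-\omega(1)}$.

\begin{theorem}[Backward amplification]\label{thm:back}
Let $\cM$ be hard and $\rho(\cM)<1$. There is a constant $C$, depending only on $\cM$, with the following property. For all constants $a,L$ and all large $n$, every real-valued predictor $g$ of size at most $n^a$ and budget $L$ satisfies
\[
\bigl|\E[g(v)(\sigma(v)-\pi)]\bigr|\le C\sqrt{\frac{L+1}{n}}\;\|g\|+n^{-2}.
\]
\end{theorem}

The order $\sqrt{L/n}$ is attained by a predictor that answers only when the query is one of its seeds.

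\subsection{One computational threshold}

Consider the following tasks. In each case success is required for infinitely many $n$.
\begin{enumerate}[(i)]
\item Find a test $\Phi$ such that one of $\dP(\Phi=1)$ and $\dQ(\Phi=1)$ tends to $0$, while the other is bounded away from $0$.
\item Achieve weak recovery with probability $n^{-O(1)}$.
\item Find a test with $\dQ(\Phi=1)\to0$ and $\dP(\Phi=1)\ge0.99$.
\item Achieve weak recovery with probability $0.99$.
\end{enumerate}

\begin{theorem}[Detection and recovery are equivalent]\label{thm:equiv}
Let $t>1$ be such that $\cM_t$ has positive tensors and $\rho(\cM_t)<1$. If one of the tasks (i)--(iv) is efficiently solvable in $\cM$, then all four are efficiently solvable in $\cM_t$.
\end{theorem}

Along the family $(\cM_t)$, the four tasks therefore have a common threshold in the range $\rho<1$. Above it, a nontrivial fixed point can be reached efficiently. Below it, $\dP$ and $\dQ$ are mutually contiguous as far as efficient tests can tell. In particular, no efficient estimator of the tensors is consistent in two such models with the same degrees, since it would converge to both values under $\dQ$.

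\subsection{A sharp threshold in the standard model}

The \emph{standard model} has labels $\pm1$, a uniform prior and
\[
\psi_k=1-\lambda_k+\lambda_k2^{q_k-1}\1\{\text{all labels are equal}\}.
\]
Layer $k$ has signal-to-noise ratio $\rho_k=(q_k-1)d_k\lambda_k^2$, and $\rho=\sum_k\rho_k$. We say the model has \emph{type $q$} if the following hold.
\begin{itemize}
\item Each layer $k<K$ has $q_k\le5$ and $0\le\lambda_k<1$, or $q_k=2$ and $|\lambda_k|<1$.
\item The last layer has $q_K=q$ and $|\lambda_K|<2^{-q}$.
\end{itemize}
For large $q$, exhaustive search on the last layer alone achieves weak recovery once $\rho_K\ge8q^22^{-q}$ \cite[Theorem~2]{GPa}.

\begin{proposition}[Nontrivial fixed points are accurate]\label{prop:gap}
In a model of type $q$ with $\rho\le1$, the overlap $\omega=\int|\eta(+)-\eta(-)|\,d\mu$ of any nontrivial fixed point satisfies $24q\rho_K(1+\omega)^q\ge1$.
\end{proposition}

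A \emph{noisy $j$-parity} of $s\in\{\pm1\}^N$ consists of i.i.d.\ uniform indices $i_1,\dots,i_j$ and a sign that equals $s_{i_1}\cdots s_{i_j}$ with probability $3/4$.

\begin{assumption}[Noisy sparse parities]\label{ass:xor}
For all $B,\delta>0$ and every sufficiently large constant $j_0$, the following holds. Let $s$ be uniform. Give an efficient algorithm $\lfloor e^{Bj_0}N\rfloor$ noisy $j$-parities of $s$ for each $j\in[j_0,Bj_0]$. Then, for large $N$, it outputs $z\in\{\pm1\}^N$ with $\langle z,s\rangle\ge\delta N$ with probability less than $\exp(-e^{-\delta j_0}N)$.
\end{assumption}

This is a form of the exponential hardness of sparse LPN with linearly many samples \cite{Ale,ADINZ}, stated for a range of arities. It involves no sharp constant. Known algorithms and sum-of-squares lower bounds \cite{RRS,KMOW,SH} point to an exponent $N/\mathrm{poly}(j_0)$, and we ask only for $e^{-\delta j_0}N$.

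\begin{theorem}[Sharp computational threshold]\label{thm:hard}
Suppose Assumption~\ref{ass:xor} holds, and let $0<\delta<c<1$. For $q\ge q_0(c,\delta)$, consider a model of type $q$ with
\begin{equation}\label{eq:range}
\sum_{k<K}d_k<\log\frac1c,\qquad d_K<5^q,\qquad \rho_K<(2-c+\delta)^{-q}.
\end{equation}
If $\sum_k\rho_k<1$, then none of the tasks (i)--(iv) is efficiently solvable.
\end{theorem}

If $\sum_k\rho_k>1$, the algorithm of \cite{FSZ} achieves weak recovery in polynomial time. By Remark~\ref{rem:model}, its threshold is optimal throughout the range \eqref{eq:range}.

In the two examples below, monochromatic hyperedges of the last layer are $5/4$ times as likely as the others. Then $\lambda_K\sim2^{-q-1}$.

\begin{example}[A graph layer and a hyperedge layer]
Take a graph layer of degree $2$ and $d_K=2.1^q$, with $q$ large. Exhaustive search succeeds for every $\lambda_1$. Suppose that $2\lambda_1^2+\rho_K<1$. By Theorem~\ref{thm:fixed} and Proposition~\ref{prop:gap}, any efficient algorithm that labels $50.001\%$ of the vertices correctly yields one that labels $95\%$ correctly, using $O(1)$ seeds. Under Assumption~\ref{ass:xor}, Theorem~\ref{thm:hard} with $c=0.13$ and $\delta=0.01$ shows that the computational threshold is exactly $2\lambda_1^2+\rho_K=1$.
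\end{example}

\begin{example}[The uniform model]
For $K=1$, exhaustive search succeeds from degree $O(q2^q)$, and the KS bound is at degree $\Theta(4^q/q)$. Take $c$ close to $1$ and $\delta$ small. Theorem~\ref{thm:hard} then gives hardness up to degree $(4-\eps)^q$, for every $\eps>0$ and large $q$. Under Assumption~\ref{ass:xor}, the gap suggested in \cite{GPo,GPa} thus exists and has the predicted exponential size.
\end{example}

\subsection{Discussion}\label{sec:discuss}

\paragraph{Other classes of algorithms}
Theorems~\ref{thm:fixed}--\ref{thm:equiv} use circuits only as black boxes, polynomially many times. They hold in the same form for quasi-polynomial or unbounded size. The circuits we construct are non-uniform.

\paragraph{What remains open}
Theorem~\ref{thm:fixed} does not say which fixed point is reached, and we do not prove that the KS bound is the computational threshold in every model. In Theorem~\ref{thm:hard}, the large hyperedges determine the communities statistically, but they carry an exponentially small share of $\rho$. For the uniform model, our lower bound matches the KS bound only up to a factor $e^{o(q)}$. In the remaining cases, Theorems~\ref{thm:fixed} and~\ref{thm:equiv} reduce the question to the hardness of reaching a nontrivial fixed point.

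\paragraph*{Notation}
We write $|\cdot|$ for the Euclidean norm. Unless stated otherwise, $C$ denotes a constant that depends only on the model and may change from line to line.

\section{Proof of Theorem~\ref{thm:fixed}}\label{sec:fixed}

\subsection{Removing a vertex}

Restrict $G$ to $[n_1]$, where $n-O(\log n)\le n_1\le n$. Fix $v\in[n_1]$ and put $V^-=[n_1]\setminus\{v\}$. Let $\E_0$ denote expectation under the following law. The labels and hyperedges on $V^-$ are as usual. Independently, the hyperedges at $v$ form a star whose slots are filled with i.i.d.\ uniform vertices $u_1,\dots,u_m\in V^-$, and $v$ takes a uniform position in each hyperedge.

\begin{lemma}\label{lem:star}
Let $H$ be a bounded, possibly randomized, function of $G$ and $\sigma|_{V^-}$. Then
\[
\bigl|\E[H\1_{\sigma(v)=i}]-\pi_i\E_0[H\,W_i(\sigma(u_1),\dots,\sigma(u_m))]\bigr|\le C\bigl(n^{-1/2}(\E_0H^2)^{1/2}+n^{-1}\|H\|_\infty\bigr).
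\]
\end{lemma}

The proof is in Appendix~\ref{app}. The seeds of a predictor with budget $L$ avoid $v$ except with probability $O(L/n)$. At this cost we may draw them from $V^-$.

\subsection{A predictor that cannot be improved}

Fix $\xi>0$, to be chosen at the end, and large constants $a$ and $C_0$. Let $\cL_\ell$ be the minimum of
\[
\cL(f)=\E|\sigma(v)-f(v)|^2
\]
over $\Delta$-valued predictors of size at most $n^{a+2\ell}$ and budget at most $\ell(L+C_0)$. These numbers are non-increasing and lie in $[0,2]$. So $\cL_\ell-\cL_{\ell+1}\le\xi^2$ for some $\ell\le2/\xi^2$. Let $\eta$ attain $\cL_\ell$.

Call a predictor $g$ \emph{admissible} if it is computed with $O(n)$ calls to $\eta$ and $y$, at most $n^a$ further gates, and further seeds of budget $C_0$. For vector-valued admissible $g$ and real $s$, the projection of $\eta+sg$ onto $\Delta$ competes at level $\ell+1$. Projection does not increase the loss. Optimizing over $s$ gives
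\begin{equation}\label{eq:cal}
\bigl|\E\langle g(v),\sigma(v)-\eta(v)\rangle\bigr|\le\xi\|g\| .
\end{equation}

Let $h(v)\in[-1,1]$ be a fixed Lipschitz function of $(y(v),\eta(v))$. Apply \eqref{eq:cal} to $g(v)=h(v)h(w)(\sigma(w)-\eta(w))$, where $w$ is a new seed. This gives
\begin{equation}\label{eq:quenched}
\E\Bigl|\frac1n\sum_vh(v)(\sigma(v)-\eta(v))\Bigr|^2\le2\xi .
\end{equation}
Part (b) follows for small $\xi$.

\subsection{The cavity step}

Choose $v$ uniformly and delete its hyperedges. Draw a new label $\sigma'(v)\sim\pi$. For each $k$, draw $\Poi(d_k\|\psi_k\|_\infty)$ tuples of $q_k-1$ new seeds. Join $v$ to each tuple, in a uniform position, with probability $\psi_k/\|\psi_k\|_\infty$ evaluated at $\sigma'(v)$ and the labels of the tuple. Call the result $(\sigma',G')$.

An algorithm can compute $G'$ with constant budget. Up to $o(1)$ in total variation, $(\sigma',G')$ has law $\dP$ and is independent of $v$. Let $\eta'$ be the output of $\eta$ on $G'$, with the same coins and seeds. Let $\hat\mu$ and $\hat\mu'$ be the empirical laws of $\eta$ and $\eta'$. With $u_1,\dots,u_m$ the neighbors of $v$ in $G$, put
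\[
\beta=\mathrm{BP}(\eta'(u_1),\dots,\eta'(u_m)).
\]
Below, $n$ is so large that all $o(1)$ terms are at most $\xi$.

\emph{Step 1: resampling hardly changes the predictor.}
Treat $v$ as a coin. Then $\eta'$ is an admissible predictor on $G$, and $\cL(\eta')=\cL(\eta)+o(1)$. By \eqref{eq:cal},
\begin{equation}\label{eq:same}
\|\eta'-\eta\|^2=\cL(\eta')-\cL(\eta)+2\,\E\langle\eta'-\eta,\sigma-\eta\rangle\le C\xi .
\end{equation}
Hence the expected Wasserstein distance between $\hat\mu$ and $\hat\mu'$ is at most $C\sqrt\xi$.

\emph{Step 2: the labels of the neighbors look independent.}
Let $|H|\le2$ be computed from $G'$, $v$ and the star of $v$ in $G$, with $O(n)$ calls to $\eta$. We claim that
\begin{equation}\label{eq:key}
\E[H\1_{\sigma(v)=i}]=\pi_i\E_0[H\,W_i(\eta'(u_1),\dots,\eta'(u_m))]+O(\xi).
\end{equation}
Lemma~\ref{lem:star} gives this with $\sigma(u_j)$ in place of $\eta'(u_j)$. By multilinearity,
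\[
W_i(\sigma(u_1),\dots,\sigma(u_m))-W_i(\eta'(u_1),\dots,\eta'(u_m))=\sum_{j=1}^m\langle c_j,\sigma(u_j)-\eta'(u_j)\rangle .
\]
Here $|c_j|\le C^m$, and $c_j$ depends only on the values $\eta'(u_l)$ for $l<j$ and $\sigma(u_l)$ for $l>j$.

Now view $(\sigma',G')$ as the instance, and view $v$ and the shape of the star as coins. Choose $j\in[m]$ uniformly, take $u_j$ as the query, and take the other $u_l$ as new seeds. Then $mHc_j$ is an admissible predictor of norm at most $C$. So \eqref{eq:cal} proves \eqref{eq:key}.

\emph{Step 3: the predictor satisfies the BP equation.}
The hypergraph $G$ is determined by $G'$, $v$ and the star. So we may apply \eqref{eq:key} to $H=\langle\eta(v)-\beta,\,i-\beta\rangle$ and sum over $i$. Since $\sum_i\pi_iW_i\,(i-\beta)=0$, we get
\[
\E\langle\eta(v)-\beta,\sigma(v)-\beta\rangle=O(\xi).
\]
On the other hand, $\eta(v)-\beta$ is an admissible predictor on $G$ with query $v$. By \eqref{eq:cal},
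\[
\E\langle\eta(v)-\beta,\sigma(v)-\eta(v)\rangle=O(\xi).
\]
Subtracting gives
\begin{equation}\label{eq:bp}
\E|\eta(v)-\beta|^2\le C\xi .
\end{equation}

\emph{Step 4: conclusion.}
Fix a Lipschitz function $\varphi$ on $\Delta$, and let $\Psi(\mu)=\mu(\varphi)-\DE\mu(\varphi)$. This is a bounded and uniformly continuous function of $\mu$. It can be computed within $\xi$ from a histogram with a bounded number of cells. Write $\approx$ for equality up to an error that vanishes with $\xi$. By \eqref{eq:same} and \eqref{eq:bp},
\[
\E\Psi(\hat\mu)^2=\E\bigl[(\varphi(\eta(v))-\DE\hat\mu(\varphi))\Psi(\hat\mu)\bigr]\approx\E\bigl[(\varphi(\beta)-\DE\hat\mu'(\varphi))\Psi(\hat\mu')\bigr].
\]
Apply \eqref{eq:key} to a multiple of $\varphi(\beta)\Psi(\hat\mu')$ and sum over $i$. This gives
\[
\E[\varphi(\beta)\Psi(\hat\mu')]\approx\E_0[Z\varphi(\beta)\Psi(\hat\mu')]\approx\E[\DE\hat\mu'(\varphi)\,\Psi(\hat\mu')].
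\]
Hence $\E\Psi(\hat\mu)^2\approx0$.

The probability measures on $[r]\times\Delta$ form a compact space. Inside it, the laws $\bar\mu$ of fixed points are cut out by countably many continuous equations: the label marginal is $\pi$, and for each $\varphi$ in a dense family, $\int\varphi(\eta)(\sigma-\eta)=0$ and $\Psi=0$. By compactness, a measure that satisfies finitely many of them to sufficient accuracy is within $\eps$ of a solution. For small $\xi$, the empirical law does so with probability $1-\eps/2$. This follows from the law of large numbers, \eqref{eq:quenched} and the bound on $\E\Psi(\hat\mu)^2$, and it proves (a). \qed

\section{Proof of Theorem~\ref{thm:back}}\label{sec:back}

We iterate the cavity step $O(\log n)$ times. Each step may only multiply the size by a constant and add a constant to the budget.

Choose $\rho<\rho_1<\rho_2<1$, and put $\Sigma=\sum_{j\ge0}\rho_1^{-j}\mathcal T^j(I)$. Then $\Sigma\succeq I$ and $\mathcal T(\Sigma)\preceq\rho_1\Sigma$. Let $x(i)=\Sigma^{1/2}\phi(i)$ and $A_k=\Sigma^{1/2}T_k\Sigma^{-1/2}$, so that
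\begin{equation}\label{eq:contract}
\sum_k(q_k-1)d_k\,A_k^\top A_k\preceq\rho_1I .
\end{equation}

We may assume that $a$ is large. Let $C_1$ be a large constant, and let $\ell_*=\lceil\log n/\log(1/\rho_2)\rceil$. For $\ell\le\ell_*$, a predictor has \emph{level} $\ell$ if it acts on the restriction of $G$ to $[n-\ell]$, takes values in the convex hull of $x(1),\dots,x(r)$, and has size at most $2C_1^\ell n^a$ and budget at most $L+C_1\ell$. Let $J_\ell$ be the maximum, over predictors of level $\ell$, of
\[
J(f)=\E\bigl[2\langle f(v),x(\sigma(v))\rangle-|f(v)|^2\bigr].
\]
Then $0\le J_\ell\le C$. As in \eqref{eq:cal}, if the projections of the multiples of $g$ onto the convex hull have level $\ell$, then
\begin{equation}\label{eq:dual}
\bigl|\E\langle g(v),x(\sigma(v))\rangle\bigr|\le\sqrt{J_\ell}\,\|g\| .
\end{equation}

\begin{lemma}\label{lem:rec}
For large $n$ and all $\ell<\ell_*$, we have $J_\ell\le\rho_2J_{\ell+1}+C(L+\ell+1)/n$.
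\end{lemma}

Iterating the lemma gives $J_0\le C(L+1)/n$, and Theorem~\ref{thm:back} follows from \eqref{eq:dual}.

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Let $f$ attain $J_\ell$. After a random relabeling we may take the query to be $v=n-\ell$. Let $\cD$ consist of the hypergraph on $V^-=[n-\ell-1]$ and of the coins and seeds of $f$. Then $f$ is a function of $\cD$ and the star. In this proof, $\|f\|^2=\E_0|f|^2$. Lemma~\ref{lem:star} gives
\begin{equation}\label{eq:J}
J(f)\le\E_0\bigl[2\langle f,\Lambda_1\rangle-|f|^2\Lambda_0\bigr]+Cn^{-1/2}\|f\|+C(L+\ell+1)/n,
\end{equation}
where $\Lambda_0=\sum_i\pi_iW_i$ and $\Lambda_1=\sum_i\pi_ix(i)W_i$ are evaluated at $\sigma(u_1),\dots,\sigma(u_m)$.

Take Hoeffding decompositions with respect to $\pi^{\otimes m}$. By Assumption~\ref{ass:deg},
\[
\Lambda_0=1+R_0,\qquad\Lambda_1=\sum_{j=1}^mA_{k_j}x(\sigma(u_j))+R_1,
\]
where $R_0$ and $R_1$ contain only terms of order at least two. Group these terms by their two smallest indices. Each of $R_0,R_1$ then has the form
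\begin{equation}\label{eq:rem}
\sum_{j<j'}\sum_{\alpha,\alpha'}x_\alpha(\sigma(u_j))\,x_{\alpha'}(\sigma(u_{j'}))\,c_{jj'\alpha\alpha'} .
\end{equation}
The coefficients depend only on the labels of the other slots, and they are at most $C^m$.

We estimate averages over the star by importance sampling. For a large constant $B$, draw the shape of the star from its law tilted by $B^{2m}$, and give it the weight $Z_BB^{-2m}$, where $Z_B=\E B^{2m}$. The tilted hyperedge counts are again Poisson. If $|Y|\le B^m|f|$, the weighted sample of $Y$ is unbiased and bounded, and its second moment is at most $Z_B\|f\|^2$. Let $R$ be a large constant.

\emph{The linear term.}
Let $\bar f$ be the mean of $f$ given $\cD$ and the shape. Let $\bar f+f_j(u)$ be its mean given also that $u_j=u$. The functions $f_j(u_j)$ are orthogonal, so $\E\sum_j|f_j(u)|^2\le\|f\|^2$. The average of $x(\sigma(u))$ over $u\in V^-$ has $L^2$ norm $O(n^{-1/2})$. Therefore
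\[
\E_0\sum_j\langle f,A_{k_j}x(\sigma(u_j))\rangle=\E\langle g(u),x(\sigma(u))\rangle+O(n^{-1/2}\|f\|),
\]
where $g(u)$ is the average of $\sum_jA_{k_j}^\top f_j(u)$ over the shape. By the Cauchy--Schwarz inequality and \eqref{eq:contract}, $\|g\|^2\le\rho_1\|f\|^2$.

To estimate $g(u)$, sample a shape, a uniform slot $j$ and uniform vertices for all slots. Return the weighted value of $mA_{k_j}^\top(f|_{u_j=u}-f)$. This takes two calls to $f$ and no new seeds. The average $\hat g$ of $R$ such samples is unbiased, and $\|\hat g\|^2\le(\rho_1+C/R)\|f\|^2$. By \eqref{eq:dual} at level $\ell+1$,
\begin{equation}\label{eq:lin}
\E_0\sum_j\langle f,A_{k_j}x(\sigma(u_j))\rangle\le\Bigl(\sqrt{(\rho_1+C/R)J_{\ell+1}}+Cn^{-1/2}\Bigr)\|f\| .
\end{equation}

\emph{The remainders.}
Let $\zeta$ consist of a sampled shape, a uniform pair $j<j'$, and new seeds for the other slots. Put $u$ in slot $j$ and $w$ in slot $j'$. By \eqref{eq:rem}, each of $\E_0\langle f,R_1\rangle$ and $\E_0|f|^2R_0$ is a sum of $(r-1)^2$ terms of the form
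\[
\E\bigl[h(\cD,\zeta,u,w)\,x_\alpha(\sigma(u))\,x_{\alpha'}(\sigma(w))\bigr].
\]
Here $h$ is computed with one call to $f$, and $|h|\le C$. Since $f$ is bounded, $\|h\|\le C\|f\|$ in both cases.

This is the step that uses hardness. Fix $\delta>0$, and let $\E_w$ denote the average over $w\in V^-$. We claim that, except with probability $n^{-2}$,
\begin{equation}\label{eq:small}
\bigl(\E_w[h\,x_{\alpha'}(\sigma(w))]\bigr)^2\le\delta^2\,\E_wh^2 .
\end{equation}
Suppose \eqref{eq:small} fails, and rescale so that $\E_wh^2=1$. Write $h$ as an integral of indicators of its level sets. Levels beyond $C/\delta$ contribute at most $\delta/2$ to the correlation. So one of the at most $2n$ level sets defines a partition with $\disc\ge\delta^2/C$.

All values of $h$ can be computed in polynomial size, since $\ell=O(\log n)$. Except with probability $n^{-3}$, this uses $O(\log n)$ seeds. Guess their labels, and guess the level set. If the claim failed for infinitely many $n$, this would achieve weak recovery with inverse-polynomial probability. The claim follows. It is uniform in $\ell$ and $f$, because circuits may be chosen separately for each $n$.

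Now take independent copies $\zeta_1,\dots,\zeta_R$ and new seeds $w_1,\dots,w_R$, and set
\[
g'(u)=\frac1R\sum_{i=1}^Rh(\cD,\zeta_i,u,w_i)\,x_{\alpha'}(\sigma(w_i)).
\]
All calls share $\cD$, so the budget grows only by a constant. The term to be bounded equals $\E[g'(u)x_\alpha(\sigma(u))]$. The summands are i.i.d.\ given $(\sigma,\cD,u)$. By Jensen's inequality and \eqref{eq:small},
\[
\|g'\|^2\le(C/R+\delta^2)\|h\|^2+Cn^{-2}.
\]
By \eqref{eq:dual} at level $\ell+1$, the remainders are at most
\begin{equation}\label{eq:quad}
C(R^{-1/2}+\delta)\sqrt{J_{\ell+1}}\,\|f\|+C/n .
\end{equation}

\emph{Conclusion.}
Choose $R$ large, then $\delta$ small, then $C_1$ large, all depending only on the model. By \eqref{eq:J}, \eqref{eq:lin} and \eqref{eq:quad}, there is $\rho'<\rho_2$ with
\[
J(f)\le2\bigl(\sqrt{\rho'J_{\ell+1}}+Cn^{-1/2}\bigr)\|f\|-\|f\|^2+C(L+\ell+1)/n .
\]
Maximizing over $\|f\|$ proves the lemma.
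\end{proof}

\section{Proof of Theorem~\ref{thm:equiv}}\label{sec:equiv}

Clearly (iii) implies (i), and (iv) implies (ii). We prove that (i) implies (ii), and that (ii) implies (iii) and (iv). Each implication passes from $\cM$ to $\cM_t$. Since $t>1$ is arbitrary and $(\cM_t)_{t'}=\cM_{tt'}$, they can be composed.

\subsection{Boosting the success probability}

Let $n'=\lceil(1+\gamma)n\rceil$, where $\gamma\in(0,1/2)$ is small in terms of $t$. Given an instance of $\cM_t$ on $n'$ vertices, form a \emph{subinstance} as follows. Choose $n$ vertices in random order. Keep each layer-$k$ hyperedge among them with probability $t^{-2}(n'/n)^{q_k-1}<1$. Add null hyperedges of degree $(1-1/t)d_k$. The result is an instance of $\cM$ on $n$ vertices, and the procedure does not depend on the tensors.

\begin{lemma}\label{lem:boost}
For all $\eps,a>0$ there is $C=C(\cM,t,\eps,a)$ such that the following holds for large $n$. Suppose an algorithm succeeds on $\cM$ with probability $p\ge n^{-a}$, where success may depend on the labels. Run it on $\lceil(2/p)^C\rceil$ independent subinstances of one instance of $\cM_t$. With probability at least $1-\eps$, some run succeeds.
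\end{lemma}

The proof is in Appendix~\ref{app}.

\subsection{From detection to recovery}

For $s\in[0,1]$, let $\cM^{(s)}$ have the degrees of $\cM$ and the tensors $1+s(\psi_k-1)$. This family joins $\dQ$ to $\dP$.

\begin{lemma}\label{lem:holder}
Let $\cM$ be hard and $\rho(\cM)<1$. Let $p(s)$ be the acceptance probability of an efficient test $\Phi$ under $\cM^{(s)}$. For large $n$ and all $s,s'$, we have $|p(s)-p(s')|\le C\sqrt{|s-s'|}$. The constant $C$ does not depend on $\Phi$.
\end{lemma}

\begin{proof}
Realize $\cM^{(s)}$ as $G_1\cup G_0$. Here $G_1$ keeps each hyperedge of $G$ with probability $s$, and $G_0$ is null with degrees $(1-s)d_k$. For a layer-$k$ tuple $e$, let
\[
F_k(e)=\E\bigl[\Phi(G_1\cup G_0\cup\{e\})-\Phi(G_1\cup G_0)\bigm|G_1\bigr].
\]
Differentiating the Poisson intensities gives
\[
p'(s)=\sum_k\frac{nd_k}{q_k}\,\E\bigl[F_k(e)(\psi_k(\sigma(e))-1)\bigr],
\]
with $e$ uniform in $[n]^{q_k}$.

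Given $G_1$, the covariance of $\Phi$ with the multiplicity of $e$ in $G_0$ is $(1-s)\nu_kF_k(e)$. Bessel's inequality gives $\sum_e(1-s)\nu_kF_k(e)^2\le1$. Hence $\E F_k(e)^2\le C/((1-s)n)$. The same bound holds for the unbiased estimate $\hat F_k(e)$ obtained from $n$ samples of $G_0$.

The function $\psi_k-1$ is centered under $\pi^{\otimes q_k}$. So it is a finite sum of products of a centered function of one label and a function of the other labels. For each product, take the first vertex as the query and the others as seeds. Theorem~\ref{thm:back} bounds the corresponding expectation by $Cn^{-1/2}\|\hat F_k\|+Cn^{-2}$. Thus $|p'(s)|\le C/\sqrt{1-s}$, and integrating proves the lemma.
\end{proof}

Suppose that $\Phi$ solves (i) in $\cM$ and that $\cM_t$ is hard. Let $C$ be the constant of Lemma~\ref{lem:holder} for $\cM_t$. Take a finite grid in $[0,1]$, containing both endpoints, with mesh less than $1/(4C^2)$. Pass to a subsequence along which the acceptance probabilities of $\Phi$ converge at all grid points. One endpoint has limit $0$ and the other does not. So there are adjacent points $s,s'$ with limit $0$ at $s$ and a positive limit at $s'$.

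Let $\Phi'$ accept if $\Phi$ accepts one of a large constant number of subinstances. Its acceptance probability under $\cM_t^{(s)}$ tends to $0$. By Lemma~\ref{lem:boost}, its acceptance probability under $\cM_t^{(s')}$ is at least $3/4$. This contradicts Lemma~\ref{lem:holder}. Hence (ii) is solvable in $\cM_t$.

\subsection{From rare success to likely success}

Suppose (ii) is solvable in $\cM$ with $\disc\ge\delta$. Fix $t_1\in(1,t)$ and a small $\eps$. Split an instance of $\cM_t$ into an instance $G_1$ of $\cM_{t_1}$ and the discarded hyperedges $G_2$. These are independent given $\sigma$.

By Lemma~\ref{lem:boost}, we can compute from $G_1$ a polynomial list of partitions such that, with probability $1-\eps$, one of them has $\disc\ge\delta/2$. With $O(\log n)$ seeds we estimate all discrepancies and select a partition with $\disc\ge\delta/4$. Apply Theorem~\ref{thm:fixed} and \eqref{eq:dom}. We obtain a predictor $\eta$ of budget $O(\log n)$ which, with probability $1-3\eps$, is $\eps$-close to a fixed point $\mu$ of $\cM_{t_1}$ with $\int|\eta-\pi|\,d\mu\ge\delta/8$. Enumerating the labels of the seeds gives a polynomial list of maps from the vertices to $\Delta$ that contains $\eta$.

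It remains to recognize a good element of the list. For such a map $\eta$, put
\[
\Gamma(\eta)=\sum_k\E_e\bigl[(\psi_k(\eta(e))-1)(\psi_k(\sigma(e))-1)\bigr],
\]
where $\E_e$ averages over $q_k$-tuples of vertices and $\psi_k$ now denotes the tensors of $\cM_{t_1}$. For the good element, $\Gamma(\eta)$ is within $C\eps$ of
\[
\Gamma(\mu)=\sum_k\int(\psi_k-1)^2\,d\mu^{\otimes q_k}.
\]

We claim that $\Gamma(\mu)>0$ for every nontrivial fixed point. Suppose that $\Gamma(\mu)=0$, so that each $\psi_k$ equals $1$ on the support of $\mu^{\otimes q_k}$. Take $\eta_2,\dots,\eta_{q_k}$ in the support of $\mu$, and let $M(i)=\psi_k(i,\eta_2,\dots,\eta_{q_k})$. Averaging over the first argument gives $\sum_i\pi_iM(i)=1$. A star with a single hyperedge shows that $(\pi_iM(i))_i$ lies in the support of $\DE\mu=\mu$. Hence $\sum_i\pi_iM(i)^2=1$, and so $M\equiv1$. Therefore $\mu=\DE\mu=\delta_\pi$, which proves the claim.

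By compactness, the good element has $\Gamma(\eta)\ge c$ for small $\eps$, where $c>0$ does not depend on $\eps$. The intensity of layer $k$ of $G_2$ is a known affine function of $\psi_k(\sigma(e))$. So $G_2$ provides an unbiased estimate of $\Gamma$ for each element of the list. By Chernoff's bound, with high probability all estimates are within $c/4$ of their means. Under $\dQ$ these means are $0$.

Accept if some estimate exceeds $c/2$. This solves (iii). For (iv), take an element whose estimate exceeds $c/2$, and round it to a fine finite net of $\Delta$. The rounded map has $\Gamma\ge c/8$. Since $\psi_k(\pi,\dots,\pi)=1$, its value of $\Gamma$ is at most a constant times its discrepancy. So it achieves weak recovery. \qed

\section{Proofs of Proposition~\ref{prop:gap} and Theorem~\ref{thm:hard}}\label{sec:hard}

\subsection{Proof of Proposition~\ref{prop:gap}}

We compare with erasure channels in the less-noisy order, which is also used on hypertrees in \cite{Gu}. Let $\theta$ be the contraction coefficient of a channel for the Kullback--Leibler divergence. We use the following facts from \cite{PW}.
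\begin{itemize}
\item The channel that reveals its input with probability $\theta$, and erases it otherwise, is less noisy than the given channel.
\item The less-noisy order is preserved by products and by precomposition with a channel, and the contraction coefficient is monotone in this order.
\item For binary input, $\theta$ is at most the total variation distance between the two output laws.
\item A binary symmetric channel with correlation $\tau$ has coefficient $\tau^2$.
\end{itemize}

Let $\theta$ be the coefficient of the channel of a nontrivial fixed point. Then $0<\theta\le\omega$. Consider a labeled star in which each non-root label is revealed with probability $\theta$. This is a mixture of binary symmetric channels with a known random correlation $\tau$. The fixed-point equation and the facts above give $\theta\le\E\tau^2$.

Combining two independent observations with correlations $\tau_1,\tau_2$ gives
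\[
\E[1-\tau^2]=\frac{(1-\tau_1^2)(1-\tau_2^2)}{1-\tau_1^2\tau_2^2}\ge(1-\tau_1^2)(1-\tau_2^2).
\]
Let $z_k$ be the mean squared correlation of a single layer-$k$ hyperedge. Averaging over the Poisson counts gives $1-\theta\ge\exp(-\sum_kd_kz_k)$.

If $j\sim\mathrm{Bin}(q_k-1,\theta)$ labels of a hyperedge are revealed, it is informative only when they all agree. A direct computation gives
\[
z_k=\E\left[\1_{j\ge1}\,\frac{\lambda_k^2\,2^{j-1}}{1-\lambda_k+\lambda_k2^{j-1}}\right].
\]
For $k<K$ the denominator is at least $1$. Since $q_k\le5$,
\[
d_kz_k\le\rho_k\,\frac{(1+\theta)^{q_k-1}-(1-\theta)^{q_k-1}}{2(q_k-1)}\le\rho_k(\theta+\theta^3).
\]
For $k=K$ the denominator equals $1$ at $j=1$ and is always at least $1/2$. Using $\1_{j\ge2}\le\binom j2$, we get
\[
d_Kz_K\le\rho_K\bigl(\theta+2q\theta^2(1+\theta)^q\bigr).
\]
As $\rho\le1$, it follows that
\[
2q\rho_K\theta^2(1+\theta)^q\ge-\log(1-\theta)-\theta-\theta^3\ge\theta^2\Bigl(\frac12-\frac{2\theta}3+\frac{\theta^2}4\Bigr)\ge\frac{\theta^2}{12}.
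\]
Dividing by $\theta^2$ and using $\theta\le\omega$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

The hypotheses still hold for $\cM_t$ when $t>1$ is close to $1$. By Theorem~\ref{thm:equiv}, it is therefore enough to rule out task (iv).

Suppose (iv) is solvable. For large $q$, Proposition~\ref{prop:gap} and \eqref{eq:range} show that every nontrivial fixed point has $\omega\ge1-c+\delta/2$. Apply Theorem~\ref{thm:fixed}, and round $\eta$ randomly using a Lipschitz approximation of the sign. Then guess the labels of the seeds. We obtain an efficient algorithm whose output $\hat\sigma\in\{\pm1\}^n$ satisfies
\begin{equation}\label{eq:acc}
\langle\hat\sigma,\sigma\rangle\ge(1-c+\delta/3)\,n
\end{equation}
with probability bounded away from $0$, for infinitely many $n$.

We use this algorithm to learn a secret $s\in\{\pm1\}^N$, where $N=\lfloor cn\rfloor$. Let $j_0=\lceil\gamma q\rceil$, with $\gamma=\gamma(c,\delta)>0$ so small that, for large $q$,
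\begin{equation}\label{eq:gamma}
(4/\delta)^{j_0}(2-c+\delta/4)^q\le(2-c+\delta/2)^q .
\end{equation}

\emph{The small hyperedges.}
Sample labels and the layers $k<K$ from the model. By \eqref{eq:range}, with high probability more than $N$ vertices are isolated in these layers. Choose a uniform set $S$ of $N$ isolated vertices, and identify it with $[N]$. Define $\sigma$ to be $s$ on $S$, and the sampled label elsewhere.

Compare this with the true joint law of the labels, these layers and $S$. The true probability depends on $\sigma|_S$ only through the factor $\exp(-\sum_{k<K}\sum_e\nu_k\psi_k(\sigma(e)))$. The exponent equals a constant plus $O(n\bar\sigma^2)$, where $\bar\sigma$ is the mean label. With high probability under both laws, the labels have mean $o(1)$ on $S$ and on its complement. On this event, the true probability is at most $e^{o(n)}$ times the simulated one.

\emph{The large hyperedges.}
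Write $\lambda=\lambda_K$, and $\chi_A(e)=\prod_{i\in A}\sigma(e_i)$ for $A\subseteq[q]$. Then
\[
\psi_K(\sigma(e))=1+\lambda\sum_A\chi_A(e),
\]
where the sum is over nonempty sets of even size. Let $j(A,e)$ be the number of $i\in A$ with $e_i\in S$. Define $\psi'(e)$ by keeping only the terms with $j(A,e)\ge j_0$. Both $\psi_K$ and $\psi'$ lie in $[1/2,3/2]$.

We can sample a layer with intensity $\nu_K\psi'$ from noisy parities. Make $\Poi(2nd_K/q)$ proposals. For each one, assign every position to $S$ independently with probability $N/n$, and choose a uniform set $A$ of even size. Let $j$ be the number of positions of $A$ assigned to $S$.
\begin{itemize}
\item If $j<j_0$, fill each position with a uniform vertex of $S$ or of its complement, as assigned. Accept with probability $1/2$.
\item If $j\ge j_0$, fill those $j$ positions with the indices of a fresh noisy $j$-parity, whose sign is $b$. Fill the other positions as before. Accept with probability
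\[
\frac12\Bigl(1+2^q\lambda\,b\prod_{i\in A:\,e_i\notin S}\sigma(e_i)\Bigr).
\]
\end{itemize}
The proposed tuple is uniform. Averaging over $b$ and $A$, it is accepted with probability $\psi'(e)/2$, as required. Since $d_K<5^q$, the arities and the number of parities used are within the limits of Assumption~\ref{ass:xor}, for some $B=B(c,\delta)$, except with probability $e^{-n}$.

\emph{The cost of the dropped terms.}
Fix labels that are balanced up to $o(1)$ on $S$ and on its complement. For uniform $e$, the functions $\chi_A$ are then orthonormal up to $o(1)$, given which positions lie in $S$. Therefore
\[
\E_e(\psi_K-\psi')^2\le\lambda^2\,\E_e\#\{A:j(A,e)<j_0\}+o(1).
\]
With $z=\delta/4$, the last expectation is at most
\[
z^{-j_0}\,\E_e\sum_{A\subseteq[q]}z^{j(A,e)}=z^{-j_0}(2-c+cz)^q+o(1)\le(2-c+\delta/2)^q+o(1),
\]
by \eqref{eq:gamma}. The Kullback--Leibler divergence of the true last layer from the simulated one is thus at most
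\[
\sum_e\nu_K\frac{(\psi_K-\psi')^2}{\psi'}\le\rho_K(2-c+\delta/2)^q\,n+o(n)\le e^{-\delta q/4}n+o(n).
\]
The log-likelihood ratio has variance $O(n)$. So it obeys the same bound with high probability under the true law.

\emph{Conclusion.}
The two comparisons show that \eqref{eq:acc} holds on the simulated instance with probability at least $\exp(-2e^{-\delta q/4}n)$. The vertices outside $S$ contribute at most $n-N$ to $\langle\hat\sigma,\sigma\rangle$. So \eqref{eq:acc} implies $\langle\hat\sigma|_S,s\rangle\ge\delta N/4$. For large $q$ we have $2e^{-\delta q/4}n\le e^{-\delta j_0/8}N$. This contradicts Assumption~\ref{ass:xor} with parameters $B$ and $\delta/8$. \qed

\appendix

\section{Additional proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:star}}

With probability $1-O(1/n)$, no hyperedge contains $v$ twice. Discarding such hyperedges accounts for the term $n^{-1}\|H\|_\infty$.

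Let $\hat\pi$ be the empirical law of the labels on $V^-$, and let $\alpha=|V^-|/n=1-O(\log n/n)$. Condition on the labels, with $\sigma(v)=i$. The remaining hyperedges at $v$ form a Poisson process, independent of the hypergraph on $V^-$. Its density with respect to the uniform star is
\[
W_i(\sigma(u_1),\dots,\sigma(u_m))\;\alpha^m\exp\Bigl(\sum_kd_k\bigl(1-\alpha^{q_k-1}\psi_k(i,\hat\pi,\dots,\hat\pi)\bigr)\Bigr).
\]
By Assumption~\ref{ass:deg}, this differs from $W_i$ by at most $C^{m+1}(1-\alpha+|\hat\pi-\pi|)$. That quantity has $L^2$ norm $O(n^{-1/2})$ under $\E_0$. The Cauchy--Schwarz inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:boost}}

We use reverse hypercontractivity \cite{MOS}. Let $X$ have independent coordinates, and let $Y$ be obtained by resampling each coordinate independently with probability $1-\theta>0$. If $f_1,f_2$ take values in $[0,1]$ and have means at least $\alpha$, then
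\begin{equation}\label{eq:rhc}
\E[f_1(X)f_2(Y)]\ge(\alpha/2)^{C(\theta)} .
\end{equation}
The same bound holds when $X$ is a Poisson process and $Y$ is obtained by keeping each point with probability $\theta$ and adding fresh points to restore the intensity. To see this, split each Poisson variable into many independent pieces and pass to the limit.

Let $g$ be the success probability of the algorithm on the labeled subinstance, averaged over the order of its vertices. We claim that every permutation-invariant event $\mathcal B$ of the large instance with probability at least $\eps/2$ satisfies
\begin{equation}\label{eq:mix}
\E[\1_{\mathcal B}\,g]\ge(p/2)^C .
\end{equation}
This implies the lemma. Indeed, the event that the conditional mean of $g$, given the large instance, is less than $(p/2)^C$ must then have probability less than $\eps/2$. Outside this event, independent repetitions succeed with probability $1-\eps/2$, after enlarging $C$.

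\emph{Labels.}
Let $\mathbf N$ and $\mathbf N'$ be the vectors of community sizes in the small and large instances. Then $\mathbf N'-\mathbf N$ is multinomial and independent of $\mathbf N$. Define two sets of size vectors.
\begin{itemize}
\item $\mathcal A$ contains the $\mathbf a$ with $\E[g\mid\mathbf N=\mathbf a]\ge p/2$ and $|\mathbf a-n\pi|\le C\sqrt{n\log(2/p)}$.
\item $\mathcal A'$ contains the $\mathbf a'$ with $\dP(\mathcal B\mid\mathbf N'=\mathbf a')\ge\eps/4$ and $|\mathbf a'-n'\pi|\le C\sqrt n$.
\end{itemize}
For large $C$, these sets have probabilities at least $p/4$ and $\eps/8$. For $\mathbf a\in\mathcal A$ and $\mathbf a'\in\mathcal A'$, Stirling's formula gives
\[
\dP(\mathbf N'-\mathbf N=\mathbf a'-\mathbf a)\ge(p/2)^C\,\dP(\mathbf N'=\mathbf a').
\]
Summing over both sets shows that $\dP(\mathbf N\in\mathcal A,\ \mathbf N'\in\mathcal A')\ge(p/2)^C$, for a larger $C$.

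\emph{Hyperedges.}
Fix the labels and the chosen vertices, with $\mathbf N\in\mathcal A$ and $\mathbf N'\in\mathcal A'$. The retention probabilities are bounded away from $1$, and the added null hyperedges make up a positive fraction of every intensity. So we can choose $\theta<1$ that exceeds all retention probabilities and all inherited fractions of the intensities.

Generate the subinstance in two stages. First form $X$ by using the retention probabilities divided by $\theta$, and adding independent points to reach the intensity of $\cM$. Then form $Y$ by keeping each point of $X$ with probability $\theta$ and restoring the intensity. Jointly with the large instance, $Y$ has the law of the subinstance. Apply \eqref{eq:rhc} to $f_1=\dP(\mathcal B\mid X)$ and $f_2=g$. The conditional mean of $\1_{\mathcal B}\,g$ is at least $(\eps p/8)^{C(\theta)}$. Combined with the bound for the labels, this proves \eqref{eq:mix}. \qed

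\end{document}
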